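# Simulating in Any Order: The Distributions with Linear Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-regression-based generative metamodeling (QRGMM) produces several simulation outputs one at a time, regressing each on the covariates and on the outputs already drawn. The user must therefore order the outputs. For linear quantile regression, we determine exactly when every order reproduces the simulator. Among distributions with a positive $C^2$ density on a convex set, in any dimension, this happens if and only if the outputs split into independent blocks of four kinds: single outputs, Gaussian vectors, nested sums and ratios of gamma variables, and *conic pairs*. The quantile lines of a conic pair are tangent to one conic. These pairs form five explicit families, none of which is a location-scale model. We also determine how each block may depend on the covariates.

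## 1. Introduction

A generative metamodel replaces a slow stochastic simulator by a fast sampler with nearly the same conditional output distribution. Hong et al. (2023) build one by fitting linear quantile regressions on a grid of levels and evaluating the fit at a uniform random level. For one output, they prove that this method, QRGMM, converges when the conditional quantiles are linear. Liang and Zhang (2026) reduce its training cost under the same assumption.

For several outputs, Hong et al. draw the first given the covariates, the second given the covariates and the first, and so on. They leave the theory of this extension for later work. The extension requires a choice that the simulator does not supply, since waiting times, abandonment rates and overtime come in no natural order. A model that is linear in one order need not be linear in another.

This leads to our question: *for which output distributions is linear QRGMM correct in every order?* Gaussian and Dirichlet vectors are evident examples. The linear quantile model, however, has an arbitrary function of the quantile level for every coefficient, so it is not clear that the answer should be parametric.

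Our first contribution is the answer for two dependent outputs. Each order gives a family of quantile lines in the plane. We prove that either each family is concurrent or parallel, or both are tangent to one conic. The first alternative gives six location-scale families. The second gives five further families, which we call conic pairs.

Our second contribution is the classification in every dimension (Theorem 1). A conic pair must be independent of all other outputs. All remaining dependence is Gaussian or is generated by gamma variables on a forest. Moreover, it suffices to check the $d$ regressions of each output on all the others.

Our third contribution concerns the algorithm itself. We show that linearity is necessary for its population version to be exact (Proposition 1). We also show that the covariates can act on a block of dependent outputs only through a shift and one common scale factor (Theorem 2).

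The closest earlier work assumes more about the conditional laws. Narumi (1923) studied densities with location-scale conditionals in both directions; see also Arnold et al. (1999). Our six location-scale families belong to that tradition and to the characterizations of Lukacs (1955) and Darroch and Ratcliff (1971). In causal discovery, Shimizu et al. (2006) treat linear additive noise, and Immer et al. (2023) give a necessary differential equation for location-scale noise. Lu and Sun (2025) study linear conditional specifications for counts.

Conic pairs are connected with maps that preserve independence. The independence properties behind them are of the type found by Matsumoto and Yor (2001), Koudou and Vallois (2012) and Hamza and Vallois (2016), and we claim no novelty for those properties. Sasada and Uozumi (2024) derive such properties from Yang–Baxter maps, and Gyotoku (2026) relates them to web geometry. Characterization theorems in that area typically start from a given map or a special form of map. Here the map is built from two unknown curves of lines, and the main work is to prove that these curves are algebraic of degree at most two.

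Section 2 formulates the problem, and Section 3 describes the distributions. Section 4 establishes the classification, and Section 5 extends it to covariates. Section 6 gives examples and Section 7 concludes. All proofs are in the e-companion.

## 2. Problem Formulation

A simulator returns $\mathbf Y(\mathbf x)\in\mathbb R^d$ at covariates $\mathbf x\in\mathcal X$, whose first coordinate is 1. We assume the following throughout, at each $\mathbf x$.

**Assumption 1.** *The output has a density $f$ that is positive and twice continuously differentiable on an open convex set $\Omega$, and zero elsewhere.*

Fix an order, label the outputs accordingly, and put $\mathbf z_l=(\mathbf x,Y_1,\dots,Y_{l-1})$. Let $\mathbf x$ be drawn from a design distribution. The *population version* of QRGMM chooses, measurably in $\tau$,
$$\boldsymbol\beta_l(\tau)\in\arg\min_{\boldsymbol\beta}\mathbb E\,\rho_\tau(Y_l-\boldsymbol\beta^\top\mathbf z_l),\qquad \rho_\tau(r)=(\tau-\mathbb I\{r\le0\})r.$$
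It returns $\hat Y_l=\boldsymbol\beta_l(U_l)^\top(\mathbf x,\hat Y_1,\dots,\hat Y_{l-1})$, where the $U_l$ are independent uniforms. We say that the simulator is *linear in this order* if every conditional quantile $F_{Y_l}^{-1}(\tau\mid\mathbf z_l)$ is almost surely a linear function of $\mathbf z_l$.

A misspecified fit may have crossing quantiles, and one might hope that it still generates the right distribution. It never does.

**Proposition 1.** *Suppose $\mathbb E\|\mathbf x\|+\mathbb E\|\mathbf Y\|<\infty$. Then $(\mathbf x,\hat{\mathbf Y})$ has the law of $(\mathbf x,\mathbf Y)$ if and only if the simulator is linear in the chosen order.*

We therefore study linearity itself, which requires no moments. Until Section 5 we fix $\mathbf x$ and omit it.

**Definition 1.** A random vector is *order-free* if the conditional quantiles of each coordinate, given any set of other coordinates, are affine functions of those coordinates.

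Two vectors are *equivalent* if their laws differ by a permutation and by invertible affine maps of the individual coordinates. Equivalence preserves order-freeness.

## 3. Two Classes of Order-Free Distributions

### 3.1. Gamma Forests

Let $G_0,\dots,G_k$ be independent gamma variables with unit scale and arbitrary shapes. A *seed* $(W_1,\dots,W_k)$ is one of
$$\text{(i) }(G_1,\dots,G_k),\qquad \text{(ii) }\frac{(G_1,\dots,G_k)}{G_0+\dots+G_k},\qquad \text{(iii) }\frac{(G_1,\dots,G_k)}{G_0},\qquad \text{(iv) }\frac{(1,G_2,\dots,G_k)}{G_0}.$$
Take a rooted forest on $\{1,\dots,k\}$, with node 1 isolated in case (iv). Let $Y_i$ be the sum of $W_j$ over $i$ and its descendants. We call $(Y_1,\dots,Y_k)$ a *gamma forest*. It records nested subtotals, possibly divided by a common quantity.

### 3.2. Conic Pairs

Take constants with $k_3\ne k_1k_2$ and an interval $D$ such that either

- $k_1,k_2,k_3\ge0$ and $D=(0,\infty)$, or
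- $(k_1,k_2,k_3)=(r,r,-r)$ with $r>-1$, and $D=(0,1)$.

For real $\theta_0,\theta_1,\theta_2$ and $i=1,2$, define functions on $D$ by
$$\frac{d}{dz}\log\big(z\,p_i(z)\big)=\frac{\theta_i-\theta_0z}{z(k_i+k_3z)},\qquad \Lambda_i(z)=\int_0^z\frac{d\zeta}{1+k_i\zeta}.\tag{1}$$
Suppose that $p_1$ and $p_2$ are integrable. Let $X$ and $S$ be independent, with densities proportional to $p_1(x)$ and $p_2(s)e^{-\theta_1\Lambda_1(s)}$, and put
$$Y=S+b(S)X,\qquad b(s)=\frac{s(k_2+k_3s)}{1+k_1s}.\tag{2}$$
We call $(X,Y)$ a *conic pair*. Rescaling the coordinates leaves the five cases in Table 1.

**Table 1. Conic pairs.**

| $(k_1,k_2,k_3)$ | $b(s)$ | Laws of $X$, $Y$ | Density of $S$, up to a constant |
|---|---|---|---|
| $(r,r,-r)$, $r\neq0$ | $\frac{rs(1-s)}{1+rs}$ | beta, beta | $s^{\alpha_2-1}(1-s)^{\nu-\alpha_2-1}(1+rs)^{-\alpha_1}$ |
| $(r,r,r)$, $0<r\ne1$ | $\frac{rs(1+s)}{1+rs}$ | beta prime, beta prime | $s^{\alpha_2-1}(1+s)^{-\alpha_2-\nu}(1+rs)^{-\alpha_1}$ |
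| $(1,1,0)$ | $\frac{s}{1+s}$ | gamma, gamma | $s^{\alpha_2-1}e^{-\nu s}(1+s)^{-\alpha_1}$ |
| $(0,1,1)$ | $s(1+s)$ | inverse gamma, beta prime | $s^{\alpha_2-1}(1+s)^{-\alpha_2-\nu}e^{-\alpha_1s}$ |
| $(0,0,1)$ | $s^2$ | inverse gamma, inverse gamma | $s^{-\nu-1}e^{-\alpha_1s-\alpha_2/s}$ |

The last three rows correspond to the independence properties of Hamza–Vallois, Koudou–Vallois and Matsumoto–Yor, respectively.

## 4. Classification

We work under a condition that is formally weaker than order-freeness.

**Assumption 2.** *For each $i$, the conditional quantile function $Q_i(u\mid\mathbf y_{-i})$ of $Y_i$ given all the other outputs is affine in $\mathbf y_{-i}$.*

### 4.1. Preliminaries

Two outputs $i$ and $j$ are *adjacent* if they are conditionally dependent given the rest. Equivalently, the coefficient of $y_j$ in $Q_i$ is not identically zero. Let $\Omega_{-i}$ be the projection of $\Omega$ that omits $y_i$.

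**Lemma 1.** *Under Assumptions 1–2, the following hold.*

*(a) The coefficients of $Q_i$ are $C^3$, and $h_i=\partial_uQ_i>0$. The map $(u,\mathbf z)\mapsto(Q_i(u\mid\mathbf z),\mathbf z)$ is a diffeomorphism from $(0,1)\times\Omega_{-i}$ onto $\Omega$. In these coordinates $f=f_{-i}(\mathbf z)/h_i$, with $f_{-i}$ positive and $C^2$.*

*(b) For $\mathbf z,\mathbf z'\in\Omega_{-i}$, the ratio $h_i(u,\mathbf z)/h_i(u,\mathbf z')$ is bounded in $u$. Each of $y_i-Q_i(0+\mid\mathbf y_{-i})$ and $Q_i(1-\mid\mathbf y_{-i})-y_i$ is either identically infinite or affine. We call the affine ones the bounding forms of $i$.*

*(c) The set $\Omega$ is the polyhedron on which all bounding forms are positive. The connected components of the adjacency graph are independent.*

For two outputs $(X,Y)$, write the quantile lines as
$$L(u):\ y=a(u)+b(u)x,\qquad \tilde L(v):\ x=\tilde a(v)+\tilde b(v)y.$$
Exactly one line of each family passes through each point of $\Omega$.

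**Lemma 2.** *These two lines are distinct. That is, $w:=1-b\tilde b\ne0$ on $\Omega$.*

### 4.2. Two Outputs

We regard lines as points of the dual projective plane. A *pencil* is the set of lines through one point, possibly at infinity. Quantile lines lie in a pencil exactly when the linear model is a location-scale model. A *conic of lines* is the set of tangents to a nondegenerate conic. The next result is the central step.

**Proposition 2.** *Let $d=2$ and let Assumptions 1–2 hold. Either each family of quantile lines lies in a pencil, or both lie in the same conic of lines.*

The idea is that $\partial_x\partial_y\log f$ is a rational function along every quantile line, with a single pole where that line touches the envelope of its family. Comparing the poles forces the two envelopes to agree and to have only two tangents through a point. The poles lie outside $\Omega$, and $f$ is not assumed analytic, so we make the comparison on Zariski closures.

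Once the lines are known, few densities remain. Let the two families be the level sets of smooth functions $s$ and $t$ with $s_y,t_x>0$. Call a positive $C^2$ function on $\Omega$ *admissible* if it can be written both as $g_1(x)\phi(s)s_y$ and as $g_2(y)\psi(t)t_x$. The true density is admissible by Lemma 1(a). The following is Bol's bound for four foliations (see Pereira and Pirio 2015), and we include a proof.

**Lemma 3.** *If $b$, $\tilde b$ and $w$ do not vanish, the logarithms of the admissible functions, modulo constants, form an affine space of dimension at most three.*

**Proposition 3.** *A dependent pair satisfying Assumption 1 is order-free if and only if it is equivalent to a conic pair or to an integrable member of Table 2.*

**Table 2. The pencil cases.**

| Row | $\Omega$ | $s$ | $t$ | Density, up to a constant | $X\mid Y$; $Y\mid X$ |
|---|---|---|---|---|---|
| 1 | $\mathbb R^2$ | $y-bx$ | $x-\tilde by$ | $e^{\alpha_1x+\alpha_2y-\nu(x^2/\tilde b-2xy+y^2/b)}$ | normal; normal |
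| 2 | $0<x<y<1$ | $\frac{y-x}{1-x}$ | $\frac xy$ | $x^{\alpha_1-1}(y-x)^{\alpha_2-1}(1-y)^{\nu-1}$ | beta; beta |
| 3 | $0<x<y$ | $y-x$ | $\frac xy$ | $x^{\alpha_1-1}(y-x)^{\alpha_2-1}e^{-\nu y}$ | beta; gamma |
| 4 | $0<x<y$ | $\frac{y-x}{1+x}$ | $\frac xy$ | $x^{\alpha_1-1}(y-x)^{\alpha_2-1}(1+y)^{-\nu}$ | beta; beta prime |
| 5 | $x,y>0$ | $\frac y{1+x}$ | $\frac x{1+y}$ | $x^{\alpha_1-1}y^{\alpha_2-1}(1+x+y)^{-\nu}$ | beta prime; beta prime |
| 6 | $x,y>0$ | $\frac yx$ | $\frac x{1+y}$ | $x^{-\nu}y^{\alpha_2-1}e^{-\alpha_1(1+y)/x}$ | inverse gamma; gamma |

Up to equivalence, rows 2–6 are the dependent gamma forests on two nodes.

### 4.3. Many Outputs

A *slice* is the conditional law of two outputs at fixed values of the rest. Almost every slice is well defined and satisfies Assumptions 1–2. Call it *conic* if it is equivalent to a conic pair. We first show that a linear perturbation can only translate and dilate a conic slice.

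**Lemma 4.** *Suppose that, for $\lambda=0$ and almost all small $\lambda$, the functions $a+\lambda e+bx$ and $\tilde a+\lambda\tilde e+\tilde by$ are the two conditional quantile functions of a law satisfying Assumption 1. If the law at $\lambda=0$ is conic, there are constants $\gamma,c_1,c_2$ with*
$$e=\gamma a+c_2-c_1b,\qquad \tilde e=\gamma\tilde a+c_1-c_2\tilde b.$$

If a third output interacted with a conic slice, three distinct quantile planes through a point would then be tangent to one quadric cone. This is impossible, and we obtain the first of the next two results.

**Proposition 4.** *Under Assumptions 1–2, two outputs that have a conic slice form a component of the adjacency graph.*

**Proposition 5.** *Under Assumptions 1–2, a component with at least two outputs and no conic slice is Gaussian or equivalent to a gamma forest.*

### 4.4. Establishing the Classification

**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

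*(1.a) $\mathbf Y$ is order-free.*

*(1.b) Each output has affine conditional quantiles given all the other outputs.*

*(1.c) $\mathbf Y$ is equivalent to a concatenation of independent blocks, each of which is a single variable, a Gaussian vector, a gamma forest or a conic pair.*

In particular, an output of an order-free vector is either independent of the others or has, up to an affine map, one of five *standard* laws: normal, beta, gamma, beta prime or inverse gamma. A single dependent lognormal output makes some order incorrect.

## 5. Extension to Covariates

Theorem 1 restricts the output law at each $\mathbf x$, however flexibly the covariates enter the model. When they enter linearly, as in Section 2, we can identify all the simulators.

**Theorem 2.** *Let $\mathcal X$ be the product of $\{1\}$ and an open convex set, and let Assumption 1 hold at every $\mathbf x$. The simulator is linear in every order, at every $\mathbf x\in\mathcal X$, if and only if the outputs have a partition into blocks that are independent given $\mathbf x$ and satisfy the following.*

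*(2.a) Each block with one output has quantiles linear in $\mathbf x$.*

*(2.b) Each larger block has the law of $M\mathbf x+(\boldsymbol\gamma^\top\mathbf x)\mathbf Z$. Here $M$ is a matrix, $\boldsymbol\gamma^\top\mathbf x>0$, and $\mathbf Z$ is an order-free vector whose law does not depend on $\mathbf x$.*

For one output, linear quantile regression allows skewness and other features of shape to vary with the covariates. For dependent outputs, correctness in every order excludes all such variation.

## 6. Examples

**Completion times.** Let $Y_1=T_1$ and $Y_2=T_1+T_2$, where the durations are independent and have positive $C^2$ densities on $(0,\infty)$. The chronological order is always linear. By Proposition 3, the reverse order is linear only in row 3 of Table 2, where the durations are gamma with a common scale. Two exponential stages with different rates already make it incorrect.

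**An order-free copula.** In the first row of Table 1, take $\alpha_1=\alpha_2=1$, $\nu=2$ and $\lambda=1+r$. Both outputs are uniform, and
$$F_Y^{-1}(\tau\mid x)=\frac{(1-x)(\lambda^\tau-1)+x(\lambda-\lambda^{1-\tau})}{\lambda-1}.$$
Differentiation shows that the density is proportional to
$$\big[1+2(\lambda-1)(x+y)+(\lambda-1)^2(x^2+y^2)-2(\lambda^2-1)xy\big]^{-1/2}.$$
It is symmetric, so the same quantile formula holds in the other order. The bracket vanishes on the conic.

## 7. Conclusions

We have identified all smooth output distributions, and all simulators with linear covariates, for which linear QRGMM is correctly specified in every order. Outside this list the order is a modeling decision, and with finite means a wrong order leaves an error even in the population version. We have not quantified that error, and we have not treated regressions on nonlinear functions of earlier outputs.

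---

# Supplementary Materials

## EC.1. Proof of Proposition 1

The conditional laws have positive densities on intervals, so their quantiles are unique. If these quantiles are linear, every population minimizer equals them almost surely, and the generator is exact.

For the converse we use a comonotonicity argument in the spirit of Carlier et al. (2016). Fix $l$, drop it from the notation, and put $W=\boldsymbol\beta(U)^\top\mathbf z$, with $U$ uniform and independent of $\mathbf z$. By exactness, $W$ has the true conditional distribution function $F(\cdot\mid\mathbf z)$. Hence $W$ is integrable, and $U'=F(W\mid\mathbf z)$ is uniform given $\mathbf z$.

The first-order condition is $\mathbb E[\mathbf z\{\tau-F(\boldsymbol\beta(\tau)^\top\mathbf z\mid\mathbf z)\}]=0$. Multiplying by $\boldsymbol\beta(\tau)$ and integrating gives $\mathbb E[W(U-U')]=0$. The function $\Psi(u)=\int_{1/2}^uF^{-1}(\tau\mid\mathbf z)\,d\tau$ is strictly convex, and $\Psi'(U')=W$. Thus
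$$\Psi(U)-\Psi(U')-W(U-U')$$
is nonnegative with mean zero, so $U=U'$ almost surely. Therefore $F^{-1}(\tau\mid\mathbf z)$ is linear for almost every $\tau$. It is linear for all $\tau$ by continuity, since pointwise limits of linear functions are linear. ∎

## EC.2. Proofs for Two Outputs

### EC.2.1. Proof of Lemma 1

For almost every $\mathbf z\in\Omega_{-i}$, the conditional distribution function is $C^3$ with positive derivative on an interval. So $Q_i(\cdot\mid\mathbf z)$ is $C^3$ with positive derivative. Taking $d$ affinely independent such points shows that the coefficients are $C^3$. Every point of $\Omega_{-i}$ is a convex combination of such points, so $h_i>0$ everywhere.

Given $\mathbf z,\mathbf z'$, write $\mathbf z'=\eta\mathbf z+(1-\eta)\mathbf z''$ with $\eta\in(0,1)$ and $\mathbf z''\in\Omega_{-i}$. Then $h_i(u,\mathbf z')\ge\eta\,h_i(u,\mathbf z)$ for all $u$. Integrating shows that each endpoint of $Q_i$ is finite for all $\mathbf z$ or for none. A finite endpoint is a limit of affine functions, which proves (b).

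The image of the map in (a) is therefore open and convex. It agrees with $\Omega$ up to a null set, so it equals $\Omega$. The product $fh_i$ does not depend on $u$ for almost every $\mathbf z$, hence for all $\mathbf z$ by continuity. This proves (a).

The polyhedron in (c) contains $\Omega$. An axis-parallel move inside it that starts in $\Omega$ stays in $\Omega$. Such moves connect the polyhedron, so it equals $\Omega$. Finally, the bounding forms of $i$ and the function $\partial_i\log f$ involve only the component of $i$. Thus $\Omega$ and $f$ factor over the components. ∎

### EC.2.2. Proof of Lemma 2

Suppose $L(u)=\tilde L(v)$. Then $E=\{Y<a(u)+b(u)X\}$ has probability $u$, is independent of $X$, and is independent of $Y$. Hence
$$\mathbb E\big[(\mathbb I_E-u)\{\arctan Y-\arctan(a(u)+b(u)X)\}\big]=0.$$
The integrand is almost surely negative, a contradiction. ∎

### EC.2.3. Proof of Proposition 2

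We use four standard facts over $\mathbb C$ (Harris 1992, Fischer 2001).

- Descending chains of Zariski-closed sets terminate.
- A polynomial image of a nonempty open subset of an irreducible variety contains a dense open subset of its closure (Chevalley).
- A line that is not a component of a projective plane curve of degree $n$ meets it $n$ times, counted with multiplicity (Bézout).
- An irreducible plane curve of degree at least two is the dual of its dual, and has finitely many flexes and bitangents.

**Step 1: an identity without the marginals.** Let $U(x,y)$ and $V(x,y)$ be the levels of the two lines through $(x,y)$. Put $h=a'+b'x$ and $\tilde h=\tilde a'+\tilde b'y$. Then $U_y=1/h$, $U_x=-b/h$ and $f=f_X/h$. Differentiation gives
$$\partial_x\partial_y\log f=\frac N{h^4},\qquad N=-b''h^2+(2b'h_u+bh_{uu})h-2bh_u^2,$$
where $h_u=a''+b''x$ and $h_{uu}=a'''+b'''x$. The other order gives $\tilde N/\tilde h^4$, so
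$$N\tilde h^4=\tilde Nh^4.\tag{EC.1}$$

By Lemma 2, $(U,V)$ is a local diffeomorphism. Take an open rectangle $I\times J$ in its image. On it, $x=(\tilde a+\tilde ba)/w$ and $y=(a+b\tilde a)/w$. After clearing powers of $w$, (EC.1) is a polynomial relation between the jet $(a,b,\dots,a''',b''')(u)$ and the jet $\tilde\jmath(v)=(\tilde a,\tilde b,\dots,\tilde a''',\tilde b''')(v)$.

**Step 2: minimal intervals.** Call an open interval $J'\subset J$ *minimal* if the Zariski closure $Z\subset\mathbb C^8$ of $\tilde\jmath(J')$ is unchanged when $J'$ is replaced by any open subinterval. By the chain condition, every open interval contains a minimal one.

For minimal $J'$, the set $Z$ is irreducible. Indeed, suppose $Z=Z_1\cup Z_2$ with both sets closed and $Z_1\ne Z$. The nonempty open set $\{v\in J':\tilde\jmath(v)\notin Z_1\}$ is mapped into $Z_2$, so $Z_2=Z$.

Let $\Gamma$ be the Zariski closure of $\tilde L(J')$ in the complex dual plane. It is irreducible, of dimension one or two. By Chevalley's theorem, every line in a dense open subset $\Gamma^\circ$ is the line $x=\tilde a+\tilde by$ of some jet in $Z$ with $(\tilde a',\tilde b')\ne0$.

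Put $\kappa=a''b'-a'b''$. Steps 3–5 prove the following.

*Claim. If $\kappa$, $b$ and $b'$ do not vanish on an open interval $I'\subset I$, then $\Gamma$ is a nondegenerate conic and contains $L(I')$.*

**Step 3: comparing poles.** For $u\in I'$, let $M(u)$ be the point of $L(u)$ with abscissa $-a'/b'$. Then $M'=-(\kappa/b'^2)(1,b)$. Thus $M$ traces a strictly monotone, strictly convex or concave graph, with tangent $L(u)$ at $M(u)$. At that point $h=0$ and $N=-2b\kappa^2/b'^2\ne0$.

For each $u$, the polynomial form of (EC.1) holds for all jets in $Z$. If the line of such a jet passes through $M(u)$ and differs from $L(u)$, then $w\ne0$ and the two lines meet at $M(u)$. So (EC.1) gives
$$\tilde a'+\tilde b'y=0\quad\text{at }M(u).\tag{EC.2}$$

**Step 4: $\Gamma$ is a curve.** The chords of the arc $M$ fill an open set of real lines, which is Zariski dense. If $\dim\Gamma=2$, some chord therefore lies in $\Gamma^\circ$. Applying (EC.2) at its two endpoints, whose ordinates differ, gives $(\tilde a',\tilde b')=0$. This is a contradiction. So $\Gamma$ is a curve, of some degree $n$.

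**Step 5: $\Gamma$ is a conic.** The derivative of the equation of $\Gamma$ along $\tilde L$ is a polynomial relation among the jets, so it holds on $Z$. Hence, at smooth points of $\Gamma^\circ$, the vector $(\tilde a',\tilde b')$ is tangent to $\Gamma$.

The lines through $M(u)$ form a line $M(u)^*$ in the dual plane. Only finitely many points of $\Gamma$ are singular or outside $\Gamma^\circ$, and each lies on $M(u)^*$ for at most two $u$. For all other $u$, (EC.2) says that $M(u)^*$ is tangent to $\Gamma$ at each common point other than $L(u)$.

Suppose $L(u)\notin\Gamma$ for some $u\in I'$, and hence on a subinterval. By Bézout's theorem, $M(u)^*$ is then tangent to $\Gamma$ for all but finitely many $u$ in that subinterval. So $n\ge2$, and this part of the arc $M$ lies on the dual curve of $\Gamma$. Its tangents $L(u)$ lie on $\Gamma$ by biduality, a contradiction.

Thus $L(I')\subset\Gamma$, and $n\ge2$ because $\kappa\ne0$. The tangent to the curve $L(\cdot)$ at $L(u)$ is $M(u)^*$. Consequently, infinitely many lines $M(u)^*$ meet $\Gamma$ only at smooth points and are tangent at all of them. One of these lines is neither a bitangent nor a flex tangent. Its total intersection multiplicity is two, so $n=2$. This proves the claim.

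**Step 6: from local to global.** If $\kappa\not\equiv0$ on $I$, an interval $I'$ as in the claim exists. The arc $L(I')$ determines the conic, so the conic is real and is the same for every minimal $J'$. The union of the minimal intervals is dense, so $\tilde L(J)\subset\Gamma$. This arc is not straight, and the claim with the outputs exchanged gives $L(I)\subset\Gamma$.

The same conclusion holds if the analogous quantity $\tilde\kappa$ is not identically zero on $J$. If both vanish identically, both regular arcs are straight, that is, they lie in pencils. The two alternatives are exclusive, and overlapping neighborhoods give the same conic or the same pencils. Since $\Omega$ is connected, the result follows. ∎

### EC.2.4. Proof of Lemma 3

Admissible logarithms are closed under affine combinations. If $g$ is the difference of two of them, then
$$g_x+bg_y=A(x),\qquad g_y+\tilde bg_x=B(y)$$
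for some $C^1$ functions $A$ and $B$. Thus $g_x=(A-bB)/w$ and $g_y=(B-\tilde bA)/w$. Equality of the mixed derivatives gives
$$\tilde bA'(x)-bB'(y)=C_1A(x)+C_2B(y),$$
where $C_1,C_2$ are continuous and depend only on the lines.

Suppose $A(x_0)=B(y_0)=B'(y_0)=0$ at a point $(x_0,y_0)\in\Omega$. Along the horizontal section through that point, $A$ solves a homogeneous linear differential equation, so it vanishes. Then $B$ vanishes along every vertical section that meets this one. Repeating along axis-parallel paths gives $A=B=0$ everywhere. So three numbers determine $g$ up to a constant. ∎

### EC.2.5. Proof of Proposition 3

Let the pair be dependent and order-free, so that neither $b$ nor $\tilde b$ is identically zero. Let $I_X$ and $I_Y$ be the projections of $\Omega$. If $I_X=\mathbb R$, then $h>0$ forces $b$ to be constant, and likewise for $I_Y$.

**Step 1: the support.** By Lemma 1, $\Omega$ is a polygon, possibly unbounded. Any slanted side projects onto all of $I_X$ and all of $I_Y$.

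If no side is slanted, then $\Omega=I_X\times I_Y$. A line of nonzero slope maps $I_X$ into $I_Y$, and another maps $I_Y$ into $I_X$. So the intervals are both bounded, both half-lines, or both $\mathbb R$. Up to equivalence, $\Omega$ is the unit square, the positive quadrant or the plane.

Otherwise, normalize a slanted side to be $y=x$, so that $I_X=I_Y$. This interval is not $\mathbb R$, because then $b\equiv\tilde b\equiv1$, contrary to Lemma 2. A second slanted side would be the graph of an affine bijection of $I_X$ with no fixed point in $I_X$. Then $I_X$ would be a half-line, and all quantile lines would pass through the vertex of $\Omega$, again contrary to Lemma 2. So, up to equivalence, $\Omega$ is the triangle $\{0<x<y<1\}$ or the wedge $\{0<x<y\}$.

**Step 2: pencils.** A pencil that contains a family also contains its finite limiting lines. The center of the pencil of $L$ cannot have its abscissa in $I_X$, and likewise for $\tilde L$. The two centers differ by Lemma 2.

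- In the plane, both families are parallel, which is row 1.
- In the triangle and the wedge, the lines $\tilde L$ lie between $x=0$ and $x=y$, so they pass through the origin. By Proposition 2, the lines $L$ also lie in a pencil, centered on $y=x$. The center is $(1,1)$ for the triangle. For the wedge it is at infinity or, after scaling, at $(-1,-1)$. These are rows 2–4.
- In the quadrant, the centers are $(-\xi,0)$ and $(0,-\eta)$, with $\xi,\eta\ge0$ not both zero. Scaling and exchanging the outputs gives rows 5 and 6.
- In the square, a pencil containing $y=0$ and $y=1$ has $b\equiv0$, which is excluded.

In each row the displayed function is admissible for all real $\alpha_1,\alpha_2,\nu$. This follows by substituting for $y$ in terms of $(x,s)$ and for $x$ in terms of $(y,t)$. The logarithms form a three-dimensional affine family modulo constants, so by Lemma 3 there are no other densities. Conversely, each integrable member has the listed conditional laws, with affine location and scale.

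**Step 3: the conic.** The conic alternative can occur only when $\Omega=D^2$ is the square or the quadrant. Both coordinate axes are limits of quantile lines, so they belong to $\Gamma$. Writing a line as $\lambda_0=\lambda_1x+\lambda_2y$, the equation of $\Gamma$ is therefore
$$k_0\lambda_1\lambda_2+k_1\lambda_0\lambda_1+k_2\lambda_0\lambda_2+k_3\lambda_0^2=0.$$
Nondegeneracy lets us take $k_0=1$ and gives $k_3\ne k_1k_2$. In terms of the intercepts $s=a(u)$ and $t=\tilde a(v)$, the slopes are
$$b=\frac{s(k_2+k_3s)}{1+k_1s},\qquad\tilde b=\frac{t(k_1+k_3t)}{1+k_2t}.\tag{EC.3}$$
The intercepts increase from zero. The denominators remain positive, because a zero would force $k_3=k_1k_2$.

In the square, the limiting lines $y=1$ and $x=1$ give $k_1=k_2=-k_3=r$. Positivity of the denominators and nondegeneracy give $r>-1$. In the quadrant both slopes are nonnegative. Small intercepts give $k_1,k_2\ge0$. The intercepts must then fill $(0,\infty)$, which gives $k_3\ge0$. These are the parameter sets of Section 3.2.

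**Step 4: densities for the conic.** Take any of these parameter sets. For $x\in D$, the map $s\mapsto s+b(s)x$ is an increasing diffeomorphism of $D$. On the half-line this holds because $b'\ge0$. On $(0,1)$ the map equals $(1-x)s+x(1+r)s/(1+rs)$. The same is true of $t\mapsto t+\tilde b(t)y$, so $s$ and $t$ are smooth functions on $D^2$.

Put $R=1-k_3st$ and $\Pi=1+k_1s+k_2t+k_3st>0$. From (EC.3),
$$w=\frac{R\,\Pi}{(1+k_1s)(1+k_2t)},\qquad wx=t+\tilde bs=\frac{t\,\Pi}{1+k_2t}.$$
Hence $R>0$, and
$$x=\frac{t(1+k_1s)}R,\qquad y=\frac{s(1+k_2t)}R,\qquad \frac{s_y}{t_x}=\frac{x_t}{y_s}=\frac{1+k_1s}{1+k_2t}.$$
Since $k_1+k_3x=(k_1+k_3t)/R$ and $x_s=t(k_1+k_3t)/R^2$, equation (1) gives
$$\partial_s\log\big(x\,p_1(x)\big)=\frac{\theta_1}{1+k_1s}-\frac{\theta_0t}R.$$
Integrating from $s=0$, where $x=t$, we obtain
$$\frac{p_1(x)}{p_1(t)}(1+k_1s)e^{-\theta_1\Lambda_1(s)}=R\exp\Big(-\theta_0\int_0^{st}\frac{d\zeta}{1-k_3\zeta}\Big).$$
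The right side is unchanged when the outputs are exchanged. Therefore
$$p_1(x)\,p_2(s)e^{-\theta_1\Lambda_1(s)}\,s_y=p_2(y)\,p_1(t)e^{-\theta_2\Lambda_2(t)}\,t_x.\tag{EC.4}$$

So (EC.4) is admissible for every $(\theta_0,\theta_1,\theta_2)$. Its logarithm is affine in these parameters. Every nonzero change in them makes $A$ or $B$ in the proof of Lemma 3 nonzero, so the family has dimension three. By that lemma, it contains every admissible function up to a constant.

If (EC.4) is integrable, so are $p_1$ and $p_2$. The converse holds because $e^{-\theta_1\Lambda_1}$ is then bounded: on the half-line, integrability of $p_1$ at zero forces $\theta_1>0$. The left side of (EC.4) is proportional to the density of the conic pair (2). The two sides show that $s(X,Y)$ is independent of $X$ and that $t(X,Y)$ is independent of $Y$. Hence every conic pair is order-free. ∎

## EC.3. Proofs for Many Outputs

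### EC.3.1. Proof of Lemma 4

Take a compact interval of levels on which $b'\ne0$. Use $b$ as the parameter and denote derivatives in $b$ by dots. On a nondegenerate conic $\Phi(a,b)=0$, implicit differentiation gives $\ddot a=C/\Phi_a^3$ with a constant $C\ne0$. On the conic, $\Phi_a^2$ equals the discriminant of $\Phi$ in $a$. So $\ddot a^{-2}$ is a nonzero polynomial in $b$, as in Monge's classical equation for conics.

For almost all small $\lambda$, the curve $(a+\lambda e,b)$ is not straight, so it lies on a conic $\Gamma_\lambda$ by Proposition 2. Thus $(\ddot a+\lambda\ddot e)^{-2}=P_\lambda(b)$ is a polynomial. Using three values of $\lambda$ shows that $\ddot a^2$ and $\ddot a\ddot e$ are rational in $b$. Hence $q=\ddot e/\ddot a$ is rational, and
$$(1+\lambda q)^2P_\lambda=P_0.$$
If $q$ were nonconstant, then for all but finitely many $\lambda$ it would equal $-1/\lambda$ at a complex point where $P_0\ne0$. This is impossible. So $q$ is a constant $\gamma$, and $e=\gamma a+c_2-c_1b$ on the chosen interval.

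An arc determines its conic. Therefore $\Gamma_\lambda$ is the image of $\Gamma_0$ under
$$T_\lambda(x,y)=(1+\gamma\lambda)(x,y)+\lambda(c_1,c_2).$$
Fix any level in either family and apply $T_\lambda^{-1}$ to its quantile line. The result belongs to $\Gamma_0$, has a fixed direction, and is continuous in $\lambda$. At most two members of $\Gamma_0$ have that direction, so the result is constant. This gives both formulas at all levels. ∎

### EC.3.2. Proof of Proposition 4

Let outputs 1 and 2 have a conic slice. We show that any other output, say 3, is adjacent to neither. Failure of the quantile lines to lie in a pencil is an open condition on the conditioning values. By Fubini's theorem, we may therefore condition on $y_4,\dots,y_d$, assume $d=3$, and shift $y_3$ so that the slice at $y_3=0$ is conic.

Apply Lemma 4 with $\lambda=y_3$. If $(\gamma,c_1,c_2)=0$, we are done. Otherwise assume, by symmetry, that $(\gamma,c_2)\ne0$. All quantile planes of outputs 1 and 2 pass through the point $O=[-\gamma:c_1:c_2:1]$, in homogeneous coordinates $[1:y_1:y_2:y_3]$. They belong to the family $\mathcal C$ of planes that join $O$ to the lines of $\Gamma_0$ in $\{y_3=0\}$. At most two members of $\mathcal C$ pass through any point other than $O$. Their traces on any plane missing $O$ form a conic of lines.

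The plane $\{y_2=c\}$ misses $O$ for all but at most one $c$. In almost every such slice, the quantile lines of output 1 lie in the trace conic. By Proposition 2, so do those of output 3. Each quantile plane $H$ of output 3 thus contains infinitely many parallel lines that lie in members of $\mathcal C$. These members pass through one point at infinity, different from $O$, so there are at most two of them. One shares two lines with $H$, and hence $H\in\mathcal C$.

At almost every point of $\Omega$, the three quantile planes are pairwise distinct by Lemma 2. They all belong to $\mathcal C$, a contradiction. ∎

### EC.3.3. Proof of Proposition 5

By Lemma 1(c), we may treat the component on its own.

**Step 1: location-scale form.** Each output has a neighbor, so by Table 2 almost every conditional law of $Y_i$ is an affine image of a standard law. At distance $\delta$ from an end of $(0,1)$, the derivative of a standard quantile function has the following order.

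| End of the distribution | Order |
|---|---|
| finite endpoint with density exponent $\alpha-1$ | $\delta^{1/\alpha-1}$ |
| polynomial tail of index $\alpha$ | $\delta^{-1/\alpha-1}$ |
| gamma tail | $\delta^{-1}$ |
| normal tail | $\delta^{-1}(\log\frac1\delta)^{-1/2}$ |
| inverse gamma at zero | $\delta^{-1}(\log\frac1\delta)^{-2}$ |

The two ends determine the type, orientation and shape parameters. By Lemma 1(b), these do not depend on the conditioning values. Hence
$$Q_i(u\mid\mathbf y_{-i})=\mu_i(\mathbf y_{-i})+\sigma_i(\mathbf y_{-i})F^{-1}_{\varepsilon_i}(u),\tag{EC.5}$$
where $\mu_i,\sigma_i$ are affine and $\varepsilon_i$ is a fixed standard variable. We call its type the type of $i$.

A normal output is adjacent only to normal outputs. A normal component has no bounding forms, so its support is the whole space and each $\sigma_i$ is constant. Then $\nabla\log f$ is affine and the component is Gaussian.

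It remains to prove the following by induction on the dimension: *a vector satisfying Assumption 1 and (EC.5), with no normal type, is equivalent to a concatenation of independent gamma forests.* The one-dimensional case is immediate.

If $y_j$ occurs in a bounding form of $i\ne j$, their slices have a slanted side and belong to rows 2–4. This has three consequences.

- **(F1)** One of $i,j$ is of beta type, and neither is of inverse gamma type.
- **(F2)** The variable $y_j$ occurs in only one bounding form of $i$.
- **(F3)** That form is a multiple of a bounding form of $j$.

**Step 2: no output is of beta type.** By (F1), all $\mu_i$ are constant. After shifts and reflections, $\mu_i=0$, $\sigma_i>0$, and $\Omega$ is the positive orthant. Consider a component with at least two outputs. Its edges are all from row 5 or all from row 6.

In the first case, $\partial_i\log f=(\alpha_i-1)/y_i-\nu_i/(y_i+\sigma_i)$ with $\nu_i>0$. For adjacent outputs, equality of the mixed derivatives forces $y_i+\sigma_i\propto y_j+\sigma_j$ and $\nu_i=\nu_j$. After scaling,
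$$f\propto\Big(c+\sum_iy_i\Big)^{-\nu}\prod_iy_i^{\alpha_i-1}.$$
Integrability requires $c>0$, and we obtain seed (iii).

In the second case, let a gamma output $j$ be adjacent to an inverse gamma output $i$. By row 6, the affine function $\sigma_j$ is a constant multiple of $y_i$, so $j$ has no other neighbor. The component is a star with an inverse gamma center, say output 1. After scaling,
$$f=g(y_1)\prod_{j\ge2}y_j^{\alpha_j-1}e^{-y_j/y_1}.$$
The type of output 1 gives $g\propto y_1^{-\nu}e^{-c/y_1}$. Integrability requires $c>0$, and we obtain seed (iv).

**Step 3: removing a beta output.** Let output $i$ have shapes $(\alpha,\alpha')$ and bounding forms $\ell,\bar\ell$. Put $\sigma=\ell+\bar\ell$, which does not involve $y_i$. Then
$$f=\ell^{\alpha-1}\bar\ell^{\alpha'-1}g(\mathbf y_{-i}),\qquad f_{-i}\propto\sigma^{\alpha+\alpha'-1}g(\mathbf y_{-i}).$$
By (F3), $\Omega_{-i}$ is cut out by $\sigma>0$ and the bounding forms that do not involve $y_i$.

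We check that $\mathbf Y_{-i}$ satisfies (EC.5) with the same types. If $y_j$ occurs in neither $\ell$ nor $\bar\ell$, then $j$ is not adjacent to $i$, and its conditional law is unchanged. Otherwise it occurs in exactly one of them, say $\ell$.

By rows 2–4, the conditional density of $y_j$ is then proportional to $\ell^{\alpha-1}$ times a factor free of $y_i$. That factor is a power of an affine function or an exponential with affine scale. Integrating out $y_i$ replaces $\ell^{\alpha-1}\mathbb I\{\ell>0\}$ by $\sigma^{\alpha+\alpha'-1}\mathbb I\{\sigma>0\}$ and keeps the second factor. The result has the same type, with affine location and scale. The scale is nonzero because $f_{-i}$ is a density.

By induction, we may take $\mathbf Y_{-i}$ to be a concatenation of independent gamma forests. If $\sigma$ is constant, (F2) shows that $Y_i$ is an independent beta variable, and we are done.

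**Step 4: restoring the output.** Otherwise $\sigma$ is a multiple of a bounding form of one of these forests, and it involves no inverse gamma output. The bounding forms of a forest are
$$W_k=y_k-\sum_{j\text{ child of }k}y_j,$$
together with $W_0=1-\sum_{k\ge1}W_k$ for seed (ii). For that seed, join all roots to a node 0. Rerooting the resulting tree only relabels coordinates and replaces some $Y_k$ by $1-Y_k$. After rerooting if necessary and scaling $y_i$, we may assume that $\sigma=W_k$ with $k\ne0$. The exponent of $\sigma$ shows that $G_k$ has shape $\alpha+\alpha'$.

By (F2), each variable in $W_k$ occurs in exactly one of $\ell,\bar\ell$, and no other variable except $y_i$ occurs in either. After reflecting and shifting $y_i$, we have $\ell=y_i-\sum_{j\in C}y_j$ for a set $C$ of children of $k$. Insert $i$ as a child of $k$ and as the parent of the nodes in $C$.

The new seed coordinates are $\ell=\varepsilon W_k$ and $\bar\ell=(1-\varepsilon)W_k$. Here $\varepsilon$ is an independent beta variable whose shapes sum to that of $G_k$. So $\varepsilon G_k$ and $(1-\varepsilon)G_k$ are independent gamma variables, and the enlarged block is a gamma forest. ∎

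### EC.3.4. Proof of Theorem 1

Statement (1.a) implies (1.b) by definition. Lemma 1(c) and Propositions 3–5 show that (1.b) implies (1.c).

For the remaining implication, it suffices to treat one block. Single variables and Gaussian vectors are immediate, and conic pairs are covered by Proposition 3.

For a gamma forest, the map from the seed to the outputs has unit Jacobian. The density is a product of powers of the $W_k$ and one further factor. For seeds (i)–(iii), that factor is a function of $\sum_kW_k$, which is the sum of the root outputs. For seed (iv), it is $\exp\{-(1+\sum_{k\ge2}W_k)/y_1\}$.

A non-root output occurs only in its own $W_k$ and that of its parent, so it is conditionally beta. A root is conditionally gamma, beta, beta prime or gamma, for the four seeds respectively. The exception is node 1 of seed (iv), which is conditionally inverse gamma. All locations and scales are affine, so (1.b) holds.

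Finally, gamma forests are closed under deleting a coordinate. Deleting a non-root merges its gamma variable with that of its parent. Deleting a root removes its seed coordinate and makes its children roots. So (1.b) holds for every subvector, which is (1.a). ∎

## EC.4. Proof of Theorem 2

If $Z_i$ has conditional quantiles $a(\tau)+\mathbf b(\tau)^\top\mathbf Z_A$, the corresponding output in (2.b) has conditional quantiles
$$(M\mathbf x)_i+(\boldsymbol\gamma^\top\mathbf x)a(\tau)+\mathbf b(\tau)^\top\big(\mathbf y_A-(M\mathbf x)_A\big).\tag{EC.6}$$
These are linear, which proves sufficiency.

For necessity, note that the slopes on other outputs do not depend on $\mathbf x$. Hence the adjacency graph does not either. Its components are independent given $\mathbf x$, and components of size one satisfy (2.a).

Consider a larger component. It suffices to find a set $\mathcal X_0$ that affinely spans $\mathcal X$ and on which the law is that of $\mathbf m(\mathbf x)+\gamma(\mathbf x)\mathbf Z$, with $\gamma>0$ and $\mathbf Z$ fixed. Indeed, linearity of the marginal quantiles then makes $\mathbf m$ and $\gamma$ linear on $\mathcal X_0$. All regression coefficients therefore agree with those in (EC.6), so the representation holds on $\mathcal X$. The scale stays positive because the marginal quantile functions are strictly increasing.

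If the component is conic at some $\mathbf x$, apply Lemma 4 in each covariate direction. Near that point, both conditional laws are those of a translated and dilated copy of one conic pair. They determine $f_X/f_Y$ on the connected support, and hence the joint law. This neighborhood serves as $\mathcal X_0$.

Otherwise, at every $\mathbf x$ the component is Gaussian or equivalent to a gamma forest. There are finitely many choices of seed, labeled forest and coordinate reflections. So either the Gaussian case or one such choice occurs on a spanning set $\mathcal X_0$.

In the Gaussian case, the slopes fix the ratios $K_{ij}/K_{ii}$ of entries of the precision matrix $K$. Symmetry and connectedness then determine $K$ up to one positive factor.

In the forest case, each marginal is an affine image of a standard law and has quantiles linear in $\mathbf x$. The comparison in Lemma 1(b), now applied on $\mathcal X$, and the table in EC.3.3 show that the marginal shape parameters are constant on $\mathcal X_0$. These parameters determine the shapes of all the $G_k$ that occur. Finally, the nonzero slope function between adjacent outputs fixes the ratio of their scale factors. By connectedness, only a shift and one common scale remain. ∎
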